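# No-spike polytopes with asymmetric and level-dependent times

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system moves among ordered states $0,\dots,n$ during $T$ time steps. Under no-spike constraints, it must stay at or above level $i$ for $L^i$ steps after crossing that level upwards, and below it for $\ell^i$ steps after crossing it downwards. Rottner described the convex hull of the solutions when all $2n$ times are equal, and left the asymmetric case open. We study this polytope for arbitrary times. We give an explicit system of polynomial size, and prove that it describes the polytope if and only if $L^i$ is nondecreasing and $\ell^i$ is nonincreasing in $i$. This covers every level-independent pair $(L,\ell)$. Without monotonicity, the polytope can have exponentially many facets, even with three states. It nevertheless has an extended formulation of size $O(nT^{8\omega+3})$, where $\omega$ is a width computed from the times. The width is zero whenever $L^i=\ell^i$ for each $i$. In the worst case, the exponent must grow linearly with the width. For unrestricted times, linear optimization is strongly NP-hard and the extension complexity can be $2^{\Omega(n)}$ with $T=O(n^2)$.

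---

Let $\mathcal T=\{1,\dots,T\}$ be a time horizon and $\mathcal N=\{0,\dots,n\}$ an ordered set of states. A *schedule* assigns a state $h_t$ to each $t\in\mathcal T$. *Level* $i\in\{1,\dots,n\}$ is on at time $t$ if $h_t\ge i$, and off otherwise. An *on-run* (resp. *off-run*) of a level is a maximal time interval during which it is on (resp. off). A run is *interior* if it contains neither $1$ nor $T$.

Each level has a min-up time $L^i$ and a min-down time $\ell^i$, both in $\{1,\dots,T-1\}$. A schedule satisfies the *no-spike constraints*, or is *feasible*, if every interior on-run of level $i$ has at least $L^i$ steps and every interior off-run has at least $\ell^i$ steps. The *no-spike polytope* is the convex hull of the feasible schedules, written with on/off and switch-on variables.

For example, take $n=2$, $L^1=3$ and all other times equal to $1$. Then $(0,1,2,1,0)$ is feasible. The schedule $(0,2,1,0,0)$ is not, although its stay in the top state is long enough.

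These constraints model hydro-electric units with discrete operating points [1, 14]. Distinct times allow the delay before a reversal to depend on its direction and on the levels involved.

**Related work** For two states, the convex hull was described by Lee, Leung and Margot [9] in the on/off variables, and by Rajan and Takriti [13] with switch-on variables. Queyranne and Wolsey [12] added maximum times and time-varying bounds, using path formulations and cumulative switch variables. For units with several states, Dupin [2] gave tight formulations under min-stop ramping constraints, and Kruber, Parmentier and Benchimol [8] gave a path model.

The closest work is that of Rottner [14], who introduced the no-spike polytope and the generalized order, turn-on and turn-off inequalities. Her complete description [14, Theorem 3 and Corollary 2] assumes $L^i=\ell^i=L$ for all $i$, and she proposes the non-symmetric case for further study. The recent application [1] also uses a single time $L$. We know of no complete description or hardness result for $n\ge2$ outside this case.

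We obtain three results. Call the times *monotone* if
$$L^1\le\dots\le L^n\qquad\text{and}\qquad \ell^1\ge\dots\ge\ell^n .$$

1. Rottner's inequalities, taken over suitable level-dependent windows, define an integral polytope for all times. It is the no-spike polytope exactly when the times are monotone. In that case there is also an extended formulation of size $O(nT)$.
2. For arbitrary times of width $\omega$, there is an extended formulation of size $O(nT^{8\omega+3})$. The size is $O(nT^3)$ if just one of the two monotonicity conditions holds, or if $L^i=\ell^i$ for each $i$. In both of these cases, the original space may require $2^{T-6}$ inequalities.
3. For each $k\ge2$, there are arbitrarily large instances with $\omega\le k$ and $n\le T$ whose extended formulations all have size at least $T^{k/9}$. Linear optimization is strongly NP-hard when the times are unrestricted.

Section 1 proves the first result by projecting a network flow polytope, and then gives the example with exponentially many facets. Section 2 defines the width and proves the upper and lower bounds on extended formulations.

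## 1 The no-spike polytope in the original variables

A schedule $h$ is identified with the vector $(x,u)$ given by
$$x^i_t=\mathbf 1[h_t\ge i]\quad(t\ge 1),\qquad u^i_t=\mathbf 1[h_{t-1}<i\le h_t]\quad(t\ge2).$$
The no-spike polytope is
$$\mathcal P^{NS}=\operatorname{conv}\{(x,u)\mid h\text{ is feasible}\}.$$
We set $x^0_t=1$ and $x^{n+1}_t=u^0_t=u^{n+1}_t=0$, and use the affine functions
$$w^i_t=u^i_t+x^i_{t-1}-x^i_t,\qquad y^j_t=x^j_t-x^{j+1}_t .$$
On a schedule, $w^i_t$ indicates that level $i$ is switched off at time $t$, and $y^j_t$ indicates that $h_t=j$.

### 1.1 Valid inequalities

Put $L^0=\ell^{n+1}=1$.

**Definition 1** (Window inequalities)**.** *For $j\in\mathcal N$ and $t\in\mathcal T$:*
$$x^{j+1}_t-\sum_{s=t-k+1}^{t}u^{j+1}_s\ \le\ x^{j}_t-\sum_{s=t-k+1}^{t}u^{j}_s,\qquad 0\le k\le\min(L^j,t-1),\tag{1}$$
$$x^{j+1}_{t-k}+\sum_{s=t-k+1}^{t}u^{j+1}_s\ \le\ x^{j}_{t-k}+\sum_{s=t-k+1}^{t}u^{j}_s,\qquad 1\le k\le\min(\ell^{j+1},t-1).\tag{2}$$

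The cases $k=0$, $k=1$ and $k\ge2$ have the form of the order, generalized order and generalized turn-on/off inequalities of [14] (see Lemmas 5–7 there). In (1), the window length is governed by the lower of the two levels. In (2), it is governed by the upper one. Short windows at the start of the horizon are included.

**Proposition 1.** *Inequalities* (1) *and* (2) *are valid for $\mathcal P^{NS}$, for all times.*

*Proof.* Consider a feasible schedule and the window $[t-k,t]$. The number of off-runs of level $i$ meeting the window is $1-x^i_t+\sum_{s=t-k+1}^t u^i_s$. So (1) says that this number is no larger for level $j$ than for level $j+1$.

For level $j$ it is at most one, since two such off-runs would enclose an on-run of at most $k-1<L^j$ steps. If it equals one, then level $j+1$ is also off somewhere in the window. This proves (1).

Likewise, $x^i_{t-k}+\sum_{s=t-k+1}^t u^i_s$ counts the on-runs meeting the window. For level $j+1$ it is at most one, because $k\le \ell^{j+1}$. If it equals one, then level $j$ is also on somewhere in the window. This proves (2). □

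**Definition 2.** *Let $\mathcal Q$ be the set of real vectors $(x,u)$ satisfying* (1), (2), *$u\ge0$ and $w\ge0$.*

This system has $O\big(T\sum_i(L^i+\ell^i)\big)$ inequalities.

### 1.2 Complete polyhedral description for monotone times

A *plateau* of a schedule is a maximal interval on which the state is constant. A plateau with two neighbouring plateaus is a *peak* if both are lower, and a *valley* if both are higher.

**Definition 3.** *A schedule is* weakly feasible *if each peak in state $j$ has at least $L^j$ steps and each valley in state $j$ has at least $\ell^{j+1}$ steps.*

**Lemma 1.** *Every feasible schedule is weakly feasible. The converse holds if and only if the times are monotone.*

*Proof.* A peak in state $j$ is an interior on-run of level $j$. A valley in state $j$ is an interior off-run of level $j+1$. This gives the first claim.

Suppose that the times are monotone and that $h$ is weakly feasible. An interior on-run of level $i$ contains a peak, namely a plateau on which $h$ attains its maximum $j\ge i$ over the run. The run therefore has at least $L^j\ge L^i$ steps. An interior off-run of level $i$ contains a valley in a state $j<i$, so it has at least $\ell^{j+1}\ge\ell^i$ steps.

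If $L^i>L^{i+1}$, take the schedule in state $i+1$ on $[2,L^{i+1}+1]$ and in state $i-1$ elsewhere. If $\ell^i<\ell^{i+1}$, take the schedule in state $i-1$ on $[2,\ell^i+1]$ and in state $i+1$ elsewhere. Both intervals end before $T$, since all times are at most $T-1$. These schedules are weakly feasible but not feasible. □

#### 1.2.1 A network for weakly feasible schedules

The acyclic network $G$ has a source $o$, a sink $d$, and one *layer* for each $j\in\mathcal N$. Layer $j$ consists of a node $R^j$ with time index $1$, and nodes $U^j_t,W^j_t$ for $2\le t\le T$. The nodes $U$ allow upward moves and the nodes $W$ allow downward moves. A node written with a time index larger than $T$ stands for $d$.

The *layer arcs* are:

- the initial arcs $(R^j,U^j_2)$ and $(R^j,W^j_2)$;
- the waiting arcs $(U^j_t,U^j_{t+1})$ and $(W^j_t,W^j_{t+1})$;
- the turning arcs $(U^j_t,W^j_{t+L^j})$ and $(W^j_t,U^j_{t+\ell^{j+1}})$.

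The *linking arcs* are
$$(o,R^j),\qquad (U^{i-1}_t,U^i_t),\qquad (W^i_t,W^{i-1}_t).$$
A unit $o$–$d$ flow *represents* $(x,u)$ if its values on these three kinds of arcs are $y^j_1$, $u^i_t$ and $w^i_t$, respectively. The map $(x,u)\mapsto(y_1,u,w)$ is affine and injective.

**Lemma 2.** *Every $o$–$d$ path represents a weakly feasible schedule, and every weakly feasible schedule is represented by a path.*

*Proof.* Layer arcs increase the time index. Hence the nodes of a path with a given index $t\ge2$ are all of type $U$ or all of type $W$. Let $h_t$ be the layer of the last node of the path with index at most $t$. The linking arcs used at time $t$ are exactly those of the levels crossed from $h_{t-1}$ to $h_t$, so the path represents $h$.

If $[a,b]$ is a peak in state $j$, the path goes from $U^j_a$ to $W^j_{b+1}$ inside layer $j$. It must use a turning arc from $U$ to $W$, so $b+1-a\ge L^j$. A valley similarly requires a turning arc from $W$ to $U$.

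Conversely, given a weakly feasible schedule, start through $R^{h_1}$ and take the linking arcs of each move. Waiting arcs join consecutive moves in the same direction. Consecutive moves in opposite directions surround a peak or a valley, which is long enough for a turning arc followed by waiting arcs. An initial arc and waiting arcs complete the two ends of the path. □

We use Gale's theorem [5] in the following form. Let the nodes of an uncapacitated digraph have supplies $\sigma(v)$ summing to zero. A nonnegative flow with net outflow $\sigma(v)$ at every node exists if and only if $\sigma(S)\ge0$ for every node set $S$ that no arc enters.

**Lemma 3.** *A vector $(x,u)$ is represented by a unit flow in $G$ if and only if it belongs to $\mathcal Q$.*

*Proof.* Both conditions imply $y_1,u,w\ge0$, so assume this. Fix the prescribed values on the linking arcs. One unit leaves $o$, since $\sum_jy^j_1=1$. It remains to route, separately in each layer $j$, the supplies
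$$\sigma(R^j)=y^j_1,\qquad\sigma(U^j_t)=u^j_t-u^{j+1}_t,\qquad\sigma(W^j_t)=w^{j+1}_t-w^j_t,$$
with $d$ absorbing their sum.

Apply Gale's theorem to layer $j$ together with $d$. Every node reaches $d$, so a set that contains $d$ and has no entering arc is the whole node set, whose supply is zero. Because of the initial and waiting arcs, any other nonempty set with no entering arc has the form
$$S(a,b)=\{R^j\}\cup\{U^j_t\mid 2\le t\le a\}\cup\{W^j_t\mid 2\le t\le b\},\qquad a,b\in\mathcal T.$$
No turning arc enters $S(a,b)$ if and only if $-\ell^{j+1}\le b-a\le L^j$.

The supply of $S(a,b)$ is $D^j(a,b)-D^{j+1}(a,b)$, where
$$D^i(a,b)=x^i_1+\sum_{s=2}^a u^i_s-\sum_{s=2}^b w^i_s=x^i_b+\sum_{s=2}^a u^i_s-\sum_{s=2}^b u^i_s .$$
Nonnegativity of this supply is (1) when $(a,b)=(t-k,t)$, and (2) when $(a,b)=(t,t-k)$. The ranges of $k$ are those of Definition 1. □

#### 1.2.2 Integrality of $\mathcal Q$

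**Theorem 1.** *For all times, $\mathcal Q$ is the convex hull of the weakly feasible schedules. In particular, it is integral.*

*Proof.* Weakly feasible schedules lie in $\mathcal Q$ by Lemmas 2 and 3. Conversely, a point of $\mathcal Q$ is represented by a unit flow. As $G$ is acyclic, this flow is a convex combination of paths. By injectivity of $(x,u)\mapsto(y_1,u,w)$, the point is the same combination of the weakly feasible schedules represented by these paths. □

**Corollary 1** (Complete description for monotone times)**.** *The inequalities* (1), (2), *$u\ge0$ and $w\ge0$ describe $\mathcal P^{NS}$ if and only if the times are monotone. In that case, $\mathcal P^{NS}$ also has an extended formulation of size $O(nT)$.*

*Proof.* Two sets of 0/1 vectors have the same convex hull only if they are equal. So the equivalence follows from Theorem 1 and Lemma 1. The network $G$ has $O(nT)$ arcs. □

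Taking $L^i=L$ and $\ell^i=\ell$ settles the level-independent asymmetric case.

### 1.3 Exponentially many facets without monotonicity

For general times, no other polynomial-size system in the variables $(x,u)$ can replace (1) and (2). The proof adapts Jeroslow's argument for the parity polytope [6].

**Proposition 2.** *Let $n=2$, $T\ge8$, $L^1=\ell^1=T-3$ and $L^2=\ell^2=1$. Then $\mathcal P^{NS}$ has at least $2^{T-6}$ facets.*

*Proof.* Impose the following conditions:

- $h_1=h_T=0$, and $h_2,h_{T-1}\ne1$;
- $h_t\ne0$ for $3\le t\le T-2$;
- level $2$ does not switch at time $3$ or at time $T-1$.

They set some of the nonnegative functions $y,u,w$ to zero, so they define a face. A schedule satisfying them is determined by the bits $z_t=x^2_t$ for $3\le t\le T-2$, with $h_2=2z_3$ and $h_{T-1}=2z_{T-2}$. Its only interior run of level $1$ has $T-4+z_3+z_{T-2}$ steps. It is therefore feasible exactly when $z_3+z_{T-2}\ge1$. Let $F$ be the subface on which equality holds.

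For $4\le t\le T-2$, put $\delta_t=u^2_t+w^2_t$. On schedules, $\delta_t=|z_t-z_{t-1}|$. All coordinates are affine functions of $(z,\delta)$ on $F$; in particular $u^2_t=(\delta_t+z_t-z_{t-1})/2$. We may thus use $(z,\delta)$ as coordinates. The vertices of $F$ correspond to the bit strings $z$ for which $\delta$ has an odd number of ones.

For $\delta\in\{0,1\}^{T-5}$, let $p_\delta=(\tfrac12\mathbf 1,\delta)$. If $\delta$ is odd, then $p_\delta$ is the average of two vertices with complementary $z$, so $p_\delta\in F$. If $\delta$ is even, then $p_\delta\notin F$. However, $p_\delta$ lies in the affine hull of $F$, since the odd vectors affinely span $\mathbb R^{T-5}$. Hence it violates a facet inequality of $F$.

Let $\delta\neq\delta'$ be even. Flip, in both vectors, one coordinate in which they differ. This gives two odd vectors with the same midpoint, so $(p_\delta+p_{\delta'})/2\in F$. No valid inequality is therefore violated by both $p_\delta$ and $p_{\delta'}$. Thus $F$ has at least $2^{T-6}$ facets, and a polytope has at least as many facets as any of its faces. □

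## 2 Extended formulations for arbitrary times

The size of an extended formulation is its number of inequalities. The least such size for a polytope $P$ is its extension complexity $\operatorname{xc}(P)$. It does not increase when passing to a face or to an affine image.

### 2.1 The width of an instance

A *band* is a pair $(p,q)$ with $0\le p<q\le n+1$. Its states are $p,\dots,q-1$, and its levels are $p+1,\dots,q-1$. With the convention $L^{n+1}=\ell^0=+\infty$, define
$$A(p,q)=\{i\mid p<i<q,\ L^i>L^m\text{ for all }i<m\le q\},$$
$$B(p,q)=\{i\mid p<i<q,\ \ell^i>\ell^m\text{ for all }p\le m<i\}.$$
When a schedule makes an excursion above the band, the min-up constraints of the band's levels outside $A(p,q)$ follow from those of higher levels. The set $B(p,q)$ plays the same role for excursions below the band.

A *splitting tree* has root $(0,n+1)$. Each band $(p,q)$ of the tree with $q>p+1$ has two children $(p,j)$ and $(j,q)$, for some *pivot* $j$ with $p<j<q$. The leaves are the bands $(p,p+1)$.

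**Definition 4** (Width)**.** *The width of a splitting tree is the maximum of $|A(p,q)|+|B(p,q)|$ over its bands. The width $\omega$ of the instance is the minimum width of a splitting tree.*

An optimal tree is found in polynomial time by processing the bands in order of increasing size and trying each pivot.

**Proposition 3.**

(i) *If there are no levels $i<j$ with both $L^i>L^j$ and $\ell^i<\ell^j$, then $\omega=0$.*

(ii) *If the min-up times, or the min-down times, take at most $k+1$ distinct values, then $\omega\le k$.*

*Proof.* (i) In each band choose a pivot $j$ maximizing $L^j+\ell^j$. If a level $i<j$ of the band had $L^i>L^j$, the hypothesis would give $\ell^i\ge\ell^j$, contradicting this choice. So $A(p,j)=\emptyset$, and symmetrically $B(j,q)=\emptyset$. Moreover, $A(j,q)\subseteq A(p,q)$ and $B(p,j)\subseteq B(p,q)$. Both sets are empty at the root, hence throughout the tree.

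(ii) Take the pivots in the order $1,\dots,n$. The bands that are not leaves are the $(p,n+1)$, and they have $A=\emptyset$. The root also has $B=\emptyset$. For $p\ge1$, the min-down times on $\{p\}\cup B(p,n+1)$ are distinct, which gives the bound for min-down times. The reverse order gives it for min-up times. □

### 2.2 An extended formulation of size $O(nT^{8\omega+3})$

Fix a splitting tree of width $\omega$.

#### 2.2.1 Decomposition of schedules

A *piece* of the band $(p,q)$ is a map $g$ from an interval $[a,b]\subseteq\mathcal T$ to the states of the band, together with a sign at each end. The sign is $\circ$ at the left end if $a=1$, and at the right end if $b=T$. Any other sign is $+$ or $-$, meaning that the neighbouring state is above or below the band. At such an end, we extend $g$ to $a-1$ or $b+1$ by the value $+\infty$ or $-\infty$, respectively.

An *enclosed run* of a level of the band is a run of the extended map that contains neither endpoint of the extended domain. A piece is *admissible* if, for each level $i$ of its band, enclosed on-runs have at least $L^i$ steps and enclosed off-runs have at least $\ell^i$ steps. All pieces of a leaf are admissible. The admissible pieces of the root on $[1,T]$ are the feasible schedules.

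Let $j$ be the pivot of $(p,q)$. A piece splits into maximal intervals with $g<j$ and maximal intervals with $g\ge j$, called its *lower* and *upper parts*. These are pieces of $(p,j)$ and $(j,q)$. At each junction, the lower part has sign $+$ and the upper part has sign $-$. The two outer signs are inherited.

**Lemma 4.** *A piece of $(p,q)$ is admissible if and only if the following hold.*

(a) *All its parts are admissible.*

(b) *Upper parts with signs $(-,-)$ have at least $L^j$ steps, and lower parts with signs $(+,+)$ have at least $\ell^j$ steps.*

(c) *For $i\in A(p,j)$, each enclosed on-run of level $i$ containing an upper part has at least $L^i$ steps. For $i\in B(j,q)$, each enclosed off-run of level $i$ containing a lower part has at least $\ell^i$ steps.*

*Proof.* An enclosed run of a part is an enclosed run of the piece. The parts in (b) are exactly the enclosed runs of level $j$. So the conditions are necessary.

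Assume (a)–(c), and suppose that some enclosed on-run $I$ is too short. Choose it with its level $i$ as large as possible. By (b), $i\ne j$. If $i>j$, or if $i<j$ and $I$ meets no upper part, then $I$ is an enclosed run of a single part, contradicting (a).

Hence $i<j$ and $I$ contains an upper part. By (c), $i\notin A(p,j)$, so $L^m\ge L^i$ for some $m$ with $i<m\le j$. The on-run of level $m$ containing that upper part lies inside $I$. It is enclosed and too short, which contradicts the choice of $i$.

The argument for off-runs is symmetric, with $i$ as small as possible. □

#### 2.2.2 From the decomposition to a linear system

Consider a finite ordered set of *symbols* and a finite set of *rules*. A rule $r$ has a head symbol, a tail consisting of at most two earlier symbols, and a label vector $c_r$. A *derivation* of a symbol is a rule with that head, together with a derivation of each symbol in its tail. Its *value* is the sum of all labels used.

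The next lemma is a form of the theorem of Martin, Rardin and Campbell [10].

**Lemma 5.** *The convex hull of the values of the derivations of a symbol $\sigma_0$ is the set of vectors $\sum_r f_rc_r$ such that $f\ge0$ and*
$$\sum_{r:\ \mathrm{head}(r)=\sigma}f_r=\mathbf 1[\sigma=\sigma_0]+\sum_{r:\ \sigma\in\mathrm{tail}(r)}f_r\qquad\text{for every symbol }\sigma.\tag{3}$$

*Proof.* The rule counts of any derivation satisfy (3).

Conversely, given $f$, let $F_\sigma$ be the left side of (3). Starting from $\sigma_0$, expand each occurrence of $\sigma$ by a rule $r$ with head $\sigma$, chosen with probability $f_r/F_\sigma$. By (3), every symbol reached has $F_\sigma>0$, so this produces a random derivation.

Induction along the decreasing order of symbols, using (3), shows that $\sigma$ occurs $F_\sigma$ times in expectation. Rule $r$ is thus used $f_r$ times in expectation, and the expected value of the derivation is $\sum_rf_rc_r$. □

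**Theorem 2.** *For times of width $\omega$, the polytope $\mathcal P^{NS}$ has an extended formulation of size $O(nT^{8\omega+3})$. For fixed $\omega$, it can be constructed in polynomial time.*

*Proof.* We define rules whose derivations correspond to the feasible schedules.

*Symbols.* The *signature* of a piece of $(p,q)$ records its band, its interval and its signs, together with:

- for each $i\in A(p,q)$, the first and last times in $[a,b]$ with $g_t<i$, if any;
- for each $i\in B(p,q)$, the first and last times in $[a,b]$ with $g_t\ge i$, if any.

Now let $(p,q)$ have pivot $j$. A *chain* is a nonempty sequence of admissible pieces of its children, alternately lower and upper, on consecutive intervals and with the junction signs specified above. Chains are exactly the decompositions of pieces satisfying (a). The signature of a chain records the same data as that of a piece, but for the larger sets
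$$A^*=A(p,q)\cup A(p,j)\cup A(j,q),\qquad B^*=B(p,q)\cup B(p,j)\cup B(j,q).$$
It also records whether the last part is lower or upper.

The symbols are the piece and chain signatures. They are ordered from the leaves to the root. Within a band, chains come first, by increasing interval length, and pieces come last.

By definition of $A$, we have $A^*\subseteq A(p,j)\cup\{j\}\cup A(j,q)$. Let $i\in A^*$. In a lower part, either $i\ge j$ and $g<i$ everywhere, or $i\in A(p,j)$ and the first and last such times are recorded. In an upper part, either $i\le j$ and $g<i$ nowhere, or $i\in A(j,q)$ and these times are recorded. The same reasoning applies to $B^*$. Hence the signature of a chain can be initialized, and updated when a part is appended, from signatures alone. It also determines the signature of the corresponding piece.

*Rules.* Each piece of a leaf gives a rule with an empty tail. For any other band, a rule starts a chain with one part, appends a part to a chain, or closes a chain into a piece. Only rules passing the following tests are kept. Here $[a,b]$ is the interval of the current chain.

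1. Each part that is introduced must satisfy (b).
2. Suppose a lower part is appended, and let $i\in A(p,j)$. Let $s$ be the last time in the chain with $g_s<i$, counting $a-1$ if the left sign is $-$. Let $s'$ be the first such time in the new part. If both exist, require $s'-s-1\ge L^i$.
3. Suppose an upper part is appended, and let $i\in B(j,q)$. Define $s,s'$ in the same way with the condition $g\ge i$, counting $a-1$ if the left sign is $+$. If both exist, require $s'-s-1\ge\ell^i$.
4. When a chain is closed, apply test 2 if its right sign is $-$, and test 3 if it is $+$. In both cases take $s'=b+1$, and skip level $i$ if $s=b$.

These tests depend only on signatures. In tests 2–4, the interval $[s+1,s'-1]$ is an enclosed run of the final piece, so every admissible piece passes them.

Conversely, consider an on-run as in (c). The time just after it is either beyond the right end of the piece, or the first time with $g<i$ in an appended lower part. The run is thus checked by test 4 or test 2. Off-runs are checked in the same way.

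By Lemma 4 and induction on the tree, the derivations of a piece signature correspond exactly to the admissible pieces with that signature. At the root $A=B=\emptyset$, so all feasible schedules have the same signature $\sigma_0$.

*Labels.* Only leaf rules have nonzero labels. For a piece in state $p$ on $[a,b]$, the label has the following nonzero entries:

- $1$ in coordinate $x^i_t$, for $1\le i\le p$ and $t\in[a,b]$;
- $1$ in coordinate $u^i_{b+1}$, for $i>p$, if the right sign is $+$;
- $-1$ in coordinate $u^i_a$, for $i>p$, if the left sign is $-$.

The leaf pieces of a schedule are its plateaus. An upward move from $p$ to $p'$ contributes $\mathbf 1[i>p]-\mathbf 1[i>p']$ to $u^i$, and a downward move contributes nothing. So the value of a derivation is the vector $(x,u)$ of its schedule. By Lemma 5, $\mathcal P^{NS}$ has an extended formulation with one inequality per rule.

*Size.* Each recorded pair of times, including the empty case, takes at most $T^2$ values. A band therefore has $O(T^{2\omega+2})$ piece signatures and $O(T^{6\omega+2})$ chain signatures. The left end of an appended part is determined by the chain, so there are $O(T^{8\omega+3})$ rules per band. The tree has $2n+1$ bands, and the rules can be generated in the order of their heads. □

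**Corollary 2.** *The polytope $\mathcal P^{NS}$ has an extended formulation of size $O(nT^3)$ in each of the following cases:*

- *$L^i=\ell^i$ for each $i$;*
- *$L^i$ is nondecreasing in $i$, and the $\ell^i$ are arbitrary;*
- *$\ell^i$ is nonincreasing in $i$, and the $L^i$ are arbitrary.*

*Proof.* In each case $\omega=0$, by Proposition 3(i). □

Theorem 2 remains true if the minimum-time constraints of [14], which bound the length of interior plateaus from below, are imposed as well. It suffices to delete the leaf rules of the plateaus that are too short.

### 2.3 Lower bounds

We construct a face on which $k$ levels store $k$ values in their switching times, and on which every pair of values can be read from the state at some time. Values are kept consistent by chains of inequalities, as in the grid tiling reductions of Marx and Sidiropoulos [11].

#### 2.3.1 The instances

Fix integers $k,N\ge2$, and put
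$$M=N^2,\qquad \Delta=2M-1,\qquad \Pi=1+2M\Delta .$$

**Definition 5.** *Instance $\mathcal I(k,N)$ has $n=(k+1)M-1$ and $T=1+2k^2\Pi$. For $1\le s\le k$, level $sM$ is called* separator $s$ *and has the times*
$$L^{sM}=(2k+1-2s)\Pi-N\Delta,\qquad \ell^{sM}=(2s-1)\Pi-N\Delta .$$
*All other levels have $L^i=\ell^i=1$.*

These times lie in $\{1,\dots,T-1\}$, and $n\le T\le8k^2N^4$. By Proposition 3(ii), the width is at most $k$.

We write $[s,c,v]$ for the state $sM+cN+v$, where $0\le s\le k$ and $0\le c,v<N$. The states with a given $s$ form *chamber* $s$.

#### 2.3.2 A face that stores $k$ values

We use three kinds of *instructions* at a time $t$:

- $\mathrm{free}(F)$: only levels in $F$ may switch at time $t$;
- $\mathrm{swap}(i)$: $h_t$ is the image of $h_{t-1}$ under the transposition of $i-1$ and $i$;
- $\mathrm{test}(S)$: $h_t\in S$.

**Lemma 6.** *Each instruction has an affine penalty function of $(x,u)$ that takes nonnegative integer values on schedules, and vanishes exactly on those obeying the instruction.*

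*Proof.* For $\mathrm{free}(F)$ take $\sum_{i\notin F}(u^i_t+w^i_t)$. For $\mathrm{test}(S)$ take $\sum_{j\notin S}y^j_t$. For $\mathrm{swap}(i)$ take
$$2\sum_{m\ne i}(u^m_t+w^m_t)+y^{i-1}_{t-1}+y^i_{t-1}-u^i_t-w^i_t .$$
This is at least $1$ if a level other than $i$ switches. Otherwise, it equals $1$ if the schedule stays in state $i-1$ or stays in state $i$, and $0$ in the remaining cases. □

We now list the instructions that define the face.

*Exchanges.* Let $X=[s-1,c,v]$ and $Y=[s,c,v]$. The exchange $E(s,c,v)$ first performs
$$\mathrm{swap}(X+1),\dots,\mathrm{swap}(sM-1),\quad\text{then}\quad\mathrm{swap}(Y),\mathrm{swap}(Y-1),\dots,\mathrm{swap}(sM+1),$$
where either list may be empty. These $M-1$ swaps involve no separator, and they carry $X$ to $sM-1$ and $Y$ to $sM$. The exchange then performs $\mathrm{swap}(sM)$, followed by the first $M-1$ swaps in reverse order.

The exchange lasts $\Delta$ steps, and its net effect is to transpose $X$ and $Y$. A schedule starting in $X$ or $Y$ crosses separator $s$ once, at step $M$. No other separator crossing occurs.

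*Phases.* A phase for separator $s$ lasts $\Pi$ steps. It consists of one *reset* step, specified below, and then $2M$ slots of $\Delta$ steps, numbered from $0$. For each pair $(c,v)$, slot $2Nv+c$ contains $E(s,c,v)$. The steps of the other slots carry $\mathrm{free}(\emptyset)$.

Suppose that the reset occurs at time $\tau$ and leaves the schedule in $[s-1,c,v]$ or $[s,c,v]$. Then the phase ends in the other of these two states. Its only separator crossing is that of separator $s$, at time
$$\tau+\Delta(2Nv+c)+M.\tag{4}$$
We call $(c,v)$ the *pair of the phase*.

*Rounds.* The times $2,\dots,T$ are divided into $k$ rounds. Each round has $2k$ phases, for the separators $1,2,\dots,k,k,\dots,2,1$ in this order.

The first reset of a round frees the levels not divisible by $M$, so it may change both $c$ and $v$. Every other reset frees the levels not divisible by $N$, so it may change only $v$. No reset changes the chamber. Finally, tests require $h_1=0$, and $c=v$ after the reset of phase $r$ in round $r$.

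Let $\varphi$ be the sum of all penalties. A schedule with $\varphi=0$ goes from chamber $0$ to chamber $k$ and back in each round. It is determined by one value $c$ per round and one value $v$ per phase. These values are arbitrary, apart from the tests $c=v$.

The value $v$ of a phase with reset time $\tau$ is the affine function $\sum_j(j\bmod N)\,y^j_\tau$. Using this expression, define
$$\psi=\sum_{s=1}^k\big(v\text{ in the last phase for separator }s\ -\ v\text{ in the first phase for separator }s\big),$$
where first and last refer to the whole horizon. For $1\le r,s\le k$, let $\tau(r,s)$ be the reset time of phase $s$ in round $r$.

**Lemma 7.** *In instance $\mathcal I(k,N)$, every feasible schedule with $\varphi=0$ has $\psi\ge0$. The feasible schedules with $\varphi=\psi=0$ are the vertices of a face of $\mathcal P^{NS}$. They are in bijection with the tuples $(v_1,\dots,v_k)\in\{0,\dots,N-1\}^k$, and they satisfy*
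$$h_{\tau(r,s)}=[s-1,\,v_r,\,v_s]\qquad(1\le r,s\le k).\tag{5}$$

*Proof.* Let $\varphi=0$. Only the separators can have runs that are too short.

An interior run of separator $s$ lies between its crossings in two successive phases for that separator. Let their pairs be $(c,v)$ and $(c',v')$. These phases start $(2k+1-2s)\Pi$ steps apart for an on-run, and $(2s-1)\Pi$ steps apart for an off-run. By (4) and Definition 5, the length of the run minus its required length is, in both cases,
$$\Delta\big(2N(v'-v)+c'-c+N\big).$$
Since $|c'-c|<N$, this is nonnegative if and only if $v'\ge v$.

So the schedule is feasible exactly when, for each separator, $v$ is nondecreasing along its phases. In that case $\psi\ge0$. Equality holds exactly when $v$ takes a single value $v_s$ in all the phases for separator $s$, for each $s$. Thus $\varphi=0$ defines a face, and $\psi=0$ defines a face of that face.

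On the latter, the test in round $r$ forces $c=v_r$ throughout that round, which gives (5). Conversely, every tuple gives exactly one schedule by these choices of $c$ and $v$, and this schedule is feasible. □

#### 2.3.3 Extension complexity and hardness

Let $\mathrm{COR}(m)=\operatorname{conv}\{zz^{\top}\mid z\in\{0,1\}^m\}$. Its extension complexity is exponential [3], and Kaibel and Weltge [7] proved that $\operatorname{xc}(\mathrm{COR}(m))\ge1.5^m$. We group the bits of $z$ into $k$ blocks, a device also used by Gajarský, Hliněný and Tiwary [4].

**Theorem 3.** *Let $k\ge2$, and let $N\ge2$ be a power of two. Instance $\mathcal I(k,N)$ has width at most $k$ and $n\le T$, and it satisfies*
$$\operatorname{xc}(\mathcal P^{NS})\ge1.5^{\,k\log_2N}.$$
*In particular:*

(i) *if $N\ge8k^2$, then $\operatorname{xc}(\mathcal P^{NS})\ge T^{k/9}$;*

(ii) *if $N=2$, then $n=4k+3$, $T=114k^2+1$ and $\operatorname{xc}(\mathcal P^{NS})\ge1.5^{(n-3)/4}$.*

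*Proof.* For a vertex of the face in Lemma 7, let $z\in\{0,1\}^{k\log_2N}$ list the binary digits of $v_1,\dots,v_k$. Each entry of $zz^\top$ is a function of one pair $(v_r,v_s)$, possibly with $r=s$. By (5), it is a function of the state at time $\tau(r,s)$, and hence a linear combination of the $y^j_{\tau(r,s)}$. So $\mathrm{COR}(k\log_2N)$ is an affine image of the face, and the bound follows from [7].

If $N\ge8k^2$, then $T\le N^5$, and (i) follows from $(\log_21.5)/5>1/9$. For (ii), note that $\Pi=57$. □

By (i), the linear dependence on $\omega$ in the exponent of Theorem 2 is optimal in the worst case, up to a constant factor.

**Theorem 4.** *When the times are part of the input, linear optimization over $\mathcal P^{NS}$ is strongly NP-hard. It is also W[1]-hard with the width as parameter.*

*Proof.* Let $H$ be a simple graph on $\{0,\dots,N-1\}$, and let $2\le k\le N$. We reduce the question whether $H$ has a clique of size $k$ to instance $\mathcal I(k,N)$. Define
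$$\gamma=\sum_{1\le r<s\le k}\ \sum_{(c,v):\ cv\in E(H)}y^{[s-1,c,v]}_{\tau(r,s)},$$
and maximize $\gamma-\psi-(kN+1)\varphi$ over the feasible schedules.

Every schedule has $\gamma\le\binom k2$ and $|\psi|\le kN$. The objective is therefore below $\binom k2$ if $\varphi\ge1$. It is also below $\binom k2$ if $\varphi=0$ and $\psi\ge1$.

By Lemma 7, the remaining feasible schedules are those given by tuples $(v_1,\dots,v_k)$. On them, the objective counts the pairs $r<s$ with $v_rv_s\in E(H)$. So the maximum equals $\binom k2$ exactly when $H$ has a clique of size $k$.

The dimensions, the times and the objective coefficients are bounded by a polynomial in $N$, and the width is at most $k$. Both claims follow from the corresponding hardness of the clique problem. □

## 3 Conclusion and perspectives

The complete description of the no-spike polytope extends from one common time to all monotone times, and monotonicity is exactly the condition under which the window inequalities suffice. Beyond it, exponentially many facets can appear. Extended formulations remain polynomial when the width is bounded, which includes all symmetric level-dependent times. For unrestricted times, no polynomial-size linear extended formulation exists in general.

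The lower bound in terms of the width is a worst-case statement, and some families of large width may still be tractable. In particular, we have not determined the complexity when $L^i$ is nonincreasing and $\ell^i$ is nondecreasing. The other three combinations of monotonicity are covered by Corollary 2. It would also be useful to reduce the cubic size for symmetric times, and to compare the flow formulation with the window inequalities on hydro-electric instances.
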